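# Symmetric Private Information Retrieval with User-Side Common Randomness and Colluding Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) of one of $K\ge2$ messages from $N$ replicated databases, when the user knows part of the databases' common randomness. For non-colluding databases, Wang and Ulukus found the capacity region of the download cost $d$, the server-side randomness $\rho_S$ and the user-side randomness $\rho_U$. We determine the exact region for every collusion pattern, provided that the user may hold a secret function of the common randomness. In the original model the user holds only a random subset of its symbols. We show that this restriction is costly when any $T$ databases may collude and $2\le T<N$. For fixed $N$ and $T$, the least $\rho_U$ that permits the PIR download cost rises from $(T/N)^K$ to $\Theta(1/K)$. We determine this least amount exactly for $K=2$. When $\sqrt N\ln N\le T<N$, we determine it within a factor $1-O(1/T)$, uniformly in $K$. The converses cover nonlinear schemes.

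## I. Introduction

In private information retrieval (PIR), a user fetches one of $K$ messages from $N$ replicated databases while hiding its choice [1]. Symmetric PIR (SPIR) also hides the other messages from the user, which requires the databases to share randomness [2].

Without collusion, the optimal normalized download costs are $1+\frac1N+\dots+\frac1{N^{K-1}}$ for PIR [3] and $\frac N{N-1}$ for SPIR [4]. Wang and Ulukus [5] closed this gap by giving the user a random subset of the shared randomness. They found the capacity region of $(d,\rho_S,\rho_U)$. In particular, SPIR reaches the PIR cost with only $\rho_U=N^{-K}$. We ask what this region becomes under collusion, and whether an exponentially small subset still suffices.

Collusion is well understood when there is no user-side randomness. For $T$ colluding databases, the PIR and SPIR capacities were found in [6] and [7]. For arbitrary collusion patterns, they were found in [8] and [9]. The work [10] treats colluding SPIR when the user knows some of the messages, and [11] studies how to give a user a random item unknown to the databases. We know of no earlier extension of the region in [5] to colluding databases.

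We compare two models. In the *subset model* of [5], the user holds a random subset of the shared symbols. In the *general model*, it holds a secret function of them, such as a random linear projection.

For the general model, we find the exact region under every collusion pattern. It contains the main theorem of [5] and its single-database corollary as special cases. For the subset model, we show that the exponentially small value in [5] does not survive $T$-collusion for any $2\le T<N$. The proof assigns to each database the set of shared symbols on which its answer depends, and then uses the fact that $T$ databases can compare these sets. This connects the problem to the approximate inclusion-exclusion of Linial and Nisan [12].

## II. Problem Formulation

Each of $N\ge1$ databases stores $K\ge2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F_q^L$. A scheme may choose $q$ and $L$. Entropies are in $q$-ary units.

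A *collusion pattern* is a family $\mathcal P$ of subsets of $[N]$ whose union is $[N]$. Under *$T$-collusion*, $\mathcal P$ consists of all sets of size $T$. Following [8], define $r$ by the dual linear programs

$$\frac1r=\min_{x\ge0}\Big\{\sum_{\mathcal T\in\mathcal P}x_{\mathcal T}:\sum_{\mathcal T\ni n}x_{\mathcal T}\ge1\ \ \forall n\Big\}=\max_{y\ge0}\Big\{\sum_ny_n:\sum_{n\in\mathcal T}y_n\le1\ \ \forall\mathcal T\in\mathcal P\Big\}.\tag{1}$$

Under $T$-collusion, $r=T/N$. We write

$$\Delta=r+r^2+\dots+r^{K-1},\qquad d_{\rm PIR}=1+\Delta .$$

The optimal PIR download cost is $d_{\rm PIR}$ [8].

The databases share $\mathcal R_S$, and the user has private randomness $\mathcal F$. The finite random variables $W_{1:K}$, $\mathcal R_S$ and $\mathcal F$ are mutually independent. Before choosing a message, the user receives $\mathcal R_U$ in one of two ways.

- **General model.** $\mathcal R_U$ is a function of $(\mathcal F,\mathcal R_S)$ specified by the scheme.
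- **Subset model.** $\mathcal R_S=(S_1,\dots,S_m)$ is uniform on $\mathbb F_q^m$, $\mathcal F$ includes a uniformly random set $\mathcal I\subseteq[m]$ of fixed size $u$, and $\mathcal R_U=S_{\mathcal I}$.

The subset model is a special case of the general model.

To retrieve $W_\theta$, the user sends database $n$ a query $Q_n^{[\theta]}$, which is a function of $\mathcal F$. The answer $A_n^{[\theta]}$ is a function of $(Q_n^{[\theta]},W_{1:K},\mathcal R_S)$, and its length is fixed by the query. We write $A$ for the tuple of all answers. For all $\theta,\theta'$ and all $\mathcal T\in\mathcal P$, we require

$$\text{[reliability]}\qquad H(W_\theta\mid\mathcal F,A^{[\theta]},\mathcal R_U)=0,\tag{2}$$

$$\text{[user privacy]}\qquad Q_{\mathcal T}^{[\theta]}\sim Q_{\mathcal T}^{[\theta']},\tag{3}$$

$$\text{[database privacy]}\qquad I(W_{[K]\setminus\{\theta\}};\mathcal F,A^{[\theta]},\mathcal R_U)=0.\tag{4}$$

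The laws in (3) are averaged over all of $\mathcal F$, including $\mathcal I$. The converse in [5] also assumes that the rest of $\mathcal R_S$ stays hidden from the user. We do not impose this.

Let $D$ be the maximum total number of downloaded symbols, and set

$$d=\frac DL,\qquad\rho_S=\frac{H(\mathcal R_S)}L,\qquad\rho_U=\frac{H(\mathcal R_U\mid\mathcal F)}L .$$

As in [5], $\rho_U$ counts the values that the user holds, and not the description of which values they are. The *capacity region* of a model is the closure of its set of achievable triples $(d,\rho_S,\rho_U)$.

## III. Main Results

**Theorem 1.** *In the general model, for every collusion pattern and every $K\ge2$, the capacity region consists of the nonnegative triples satisfying*

$$d\ge1+r+\dots+r^{K-1},\tag{5}$$

$$\rho_S-\rho_U\ge r+\dots+r^{K-1},\tag{6}$$

$$(1-r)\,d+\rho_U\ge1,\tag{7}$$

$$(1-r)\,\rho_S+r\rho_U\ge r.\tag{8}$$

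**Remark 1.** Without collusion, $r=1/N$ and (5)–(8) give the region of [5, Theorem 1]. For $r=1$ they give that of [5, Corollary 1]. For $\rho_U=0$ they give the colluding SPIR results of [7], [9]. The PIR cost is reached at the corner $(d_{\rm PIR},\,rd_{\rm PIR},\,r^K)$.

Now consider the subset model under $T$-collusion. Let $\rho_U^*$ be the infimum of those $\rho_U$ for which $(d_{\rm PIR},\rho_S,\rho_U)$ lies in the capacity region for some $\rho_S$.

Following [12], let $\beta=\beta(N,T)$ be the largest ratio $|\bigcup_nV_n|/|\bigcup_nU_n|$ over families of finite sets $U_1,\dots,U_N$ and $V_1,\dots,V_N$, not all empty, such that

$$\Big|\bigcap_{n\in\mathcal N}U_n\Big|=\Big|\bigcap_{n\in\mathcal N}V_n\Big|\qquad\text{whenever }1\le|\mathcal N|\le T.\tag{9}$$

After normalizing the denominator, this is a bounded rational linear program in the sizes of the Venn cells. So the maximum is attained, and allowing nonnegative real cell sizes does not change it.

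**Theorem 2.** *In the subset model under $T$-collusion, with $2\le T<N$ and $K\ge2$,*

$$\max\left\{\frac{\Delta}{\beta+\beta^2+\dots+\beta^{K-1}},\ \ \frac{\kappa\,\Delta}{K-1+\frac{N-1}{T-1}}\right\}\ \le\ \rho_U^*\ \le\ \frac{\Delta}{K-1},\tag{10}$$

*where $\kappa=1/N$ if $T=2$ and $\kappa=1-2/N$ if $T\ge3$. The first lower bound is strictly larger than $r^K$. The upper bound is achieved with $\rho_S-\rho_U=\Delta$.*

**Theorem 3.** *In the subset model under $T$-collusion, with $2\le T<N$ and $K=2$, the triple $(d_{\rm PIR},\rho_S,\rho_U)$ lies in the capacity region if and only if*

$$\rho_U\ge r/\beta\qquad\text{and}\qquad\rho_S-\rho_U\ge r .$$

**Corollary 1.** *For fixed $2\le T<N$, we have $\rho_U^*=\Theta(1/K)$. If $\sqrt N\ln N\le T<N$, then*

$$\rho_U^*=\big(1-O(1/T)\big)\frac{\Delta}{K-1}$$

*for all $K\ge2$, with an absolute implied constant.*

**Proof:** The first claim follows from (10) and $r\le\Delta\le r/(1-r)$.

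For the second, we may assume that $N$ is large. Linial and Nisan [12] proved that $\beta\le\big(\frac{\lambda^T+1}{\lambda^T-1}\big)^2$, where $\lambda=\frac{\sqrt N+1}{\sqrt N-1}\ge e^{2/\sqrt N}$. Hence $\beta=1+O(N^{-2})$. If $K\le N$, the first lower bound in (10) is therefore $(1-O(1/N))\frac{\Delta}{K-1}$. If $K>N$, the second is at least $(1-\frac2N)(1-\frac1T)\frac{\Delta}{K-1}$. ∎

**Remark 2.** By Theorems 1 and 2 and the schemes of [5], the two models have the same region under $T$-collusion exactly when $T=1$ or $T=N$. The gap can be large. For $N=K=100$ and $T=10$, the general model reaches the PIR cost with $\rho_U=10^{-100}$, while $9.8\cdot10^{-4}<\rho_U^*<1.13\cdot10^{-3}$.

**Remark 3.** Theorems 2 and 3 concern the face $d=d_{\rm PIR}$. For $2\le T<N$, we do not determine the whole region of the subset model, or the exact value of $\rho_U^*$ when $K\ge3$.

## IV. Motivating Example

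Let $N=3$, $T=2$ and $K=2$, so that $d_{\rm PIR}=5/3$. We write $a_i$ and $b_i$ for random linear combinations of symbols of the desired and undesired message, respectively.

**Example 1 (general model).** Let $L=9$. Let $Z_{1:10}$ be a secret, uniformly random invertible linear transform of ten shared symbols, and give the user $Z_{1:4}$. Encode $Z_{1:4}$ into $s_{1:6}$ with a $[6,4]$ MDS code. Use one $[9,6]$ MDS code to encode $Z_{5:10}$ into $t_{1:9}$ and to encode six undesired combinations into $b_{1:9}$.

| DB1 | DB2 | DB3 |
|---|---|---|
| $a_1+s_1,\ a_2+s_2$ | $a_3+s_3,\ a_4+s_4$ | $a_5+s_5,\ a_6+s_6$ |
| $b_1+t_1,\ b_2+t_2$ | $b_3+t_3,\ b_4+t_4$ | $b_5+t_5,\ b_6+t_6$ |
| $a_7+b_7+t_7$ | $a_8+b_8+t_8$ | $a_9+b_9+t_9$ |

*Table I: The answers in Example 1.*

The user knows every $s_i$, and the second row determines the codeword $b+t$. So the user recovers $a_{1:9}$. That codeword is uniform and independent of the messages. Any two databases see ten independent masks and six independent combinations of each message. The scheme achieves $(5/3,\,10/9,\,4/9)$.

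**Example 2 (subset model).** Let $L=18$, $m=21$ and $u=9$. Label the shared symbols by a secret random permutation under which the user holds symbols $1,\dots,9$. Each answer is masked by a generic combination of the symbols listed in Table II.

| Answers per database | DB1 | DB2 | DB3 |
|---|---|---|---|
| four of type $a$ | 1–6 | 1–3, 7–9 | 4–9 |
| four of type $b$ | 10–12, 19–21 | 13–15, 19–21 | 16–21 |
| two of type $a+b$ | all | all | all |

*Table II: The shared symbols used in the masks of Example 2.*

In each of the first two rows, any two databases see two sets of size six that share three elements. They cannot tell these rows apart. Yet the first row involves only the 9 symbols that the user holds, while the second involves the 12 needed to hide the undesired combinations. The scheme achieves $(5/3,\,7/6,\,1/2)$.

Here $\rho_U=1/2$ is optimal. An element lying in one, two or three sets contributes $1$, $4/3$ or $1$ to $\sum_n|V_n|-\frac23\sum_{n<n'}|V_n\cap V_{n'}|$. By (9), this sum is the same for both families. Thus $\beta(3,2)=4/3$, and Theorem 3 gives $\rho_U^*=1/2$.

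## V. Converse Proof

Lemmas 1 and 2 give the converse of Theorem 1 by adapting the arguments of [3], [5], [8]. Lemmas 3–6 extract a set system from any subset-model scheme near the PIR cost. Lemmas 7 and 8 then give the lower bounds in Theorem 2. The converse of Theorem 3 consists of (6) and Lemma 7.

We drop superscripts and write $H_\theta$, $I_\theta$ and $\mathbb E_\theta$ when the desired index is $\theta$. The conditional law of $(A_{\mathcal T},W_{1:K},\mathcal R_S)$ given $\mathcal F$ depends only on $Q_{\mathcal T}$. So by (3), entropies of these variables given $\mathcal F$ do not depend on $\theta$.

Take an optimal $x$ in (1) and put $p_{\mathcal T}=rx_{\mathcal T}$. This probability distribution covers each database with probability at least $r$. Under $T$-collusion we take it to be uniform. Shearer's inequality [13] states that, for any $Z$,

$$\sum_{\mathcal T}p_{\mathcal T}H(A_{\mathcal T}\mid Z)\ge rH(A\mid Z).\tag{11}$$

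Let $Z_k=(\mathcal F,\mathcal R_S,W_{1:k})$.

**Lemma 1 (Minimal interference).** $H_1(A\mid Z_1)\ge\Delta L$.

**Proof:** For $1\le k<K$, user privacy, (11) and reliability give

$$\begin{aligned}H_k(A\mid Z_k)&\ge\sum_{\mathcal T}p_{\mathcal T}H_k(A_{\mathcal T}\mid Z_k)=\sum_{\mathcal T}p_{\mathcal T}H_{k+1}(A_{\mathcal T}\mid Z_k)\\&\ge rH_{k+1}(A\mid Z_k)=rL+rH_{k+1}(A\mid Z_{k+1}).\end{aligned}\tag{12}$$

Iterating over $k$ proves the claim. ∎

**Lemma 2 (Bounds on $d$, $\rho_S$ and $\rho_U$).** *Every scheme in the general model satisfies (5)–(8).*

**Proof:** Put $gL=H_1(A\mid\mathcal F,\mathcal R_U,W_1)$. Lemma 1 gives $g\ge\Delta$. Reliability gives $H_1(A\mid\mathcal F,\mathcal R_U)=(1+g)L$, so $1+g\le d$. By (2) and (4),

$$gL=H_1(A\mid\mathcal F,\mathcal R_U,W_{1:K})\le H(\mathcal R_S\mid\mathcal F,\mathcal R_U)=(\rho_S-\rho_U)L.\tag{13}$$

This proves (5) and (6).

For $\mathcal T\in\mathcal P$, (3) and (4) give $I_1(A_{\mathcal T};W_1\mid\mathcal F)=I_2(A_{\mathcal T};W_1\mid\mathcal F)=0$. Therefore

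$$I_1(A_{\mathcal T};W_1\mid\mathcal F,\mathcal R_U)\le I_1(A_{\mathcal T},\mathcal R_U;W_1\mid\mathcal F)\le\rho_UL,$$

and so $H_1(A_{\mathcal T}\mid\mathcal F,\mathcal R_U)\le(\rho_U+g)L$. By (11), $r(1+g)\le\rho_U+g$, that is,

$$(1-r)(1+g)+\rho_U\ge1 .$$

Substituting $1+g\le d$ gives (7). Substituting (13) gives (8). ∎

For the rest of this section, fix $K$ and $2\le T<N$. Take a sequence of subset-model schemes whose triples converge to a point $(d_{\rm PIR},\rho_S,\rho_U)$. We write $o(L)$ for a quantity whose ratio to $L$ tends to zero along the sequence. Note that $m=O(L)$ and $u=\rho_UL+o(L)$.

**Lemma 3 (Near equalities).** *For every $\theta$, every $\mathcal T\in\mathcal P$ and $1\le k<K$,*

$$I_\theta(A;\mathcal R_S\mid\mathcal F)=o(L),\tag{14}$$

$$H_\theta(A\mid A_{\mathcal T},\mathcal F,\mathcal R_S,W_\theta)=o(L),\tag{15}$$

$$\sum_nH_{k+1}(A_n\mid Z_k)-H_{k+1}(A\mid Z_k)=o(L).\tag{16}$$

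**Proof:** We have $D\ge H_1(A\mid\mathcal F)\ge H_1(A\mid\mathcal F,\mathcal R_S)=L+H_1(A\mid Z_1)$. Since $D=(1+\Delta)L+o(L)$, these inequalities and those in (12) all have slack $o(L)$. This gives (14) and (15) for $\theta=1$. Reordering the messages gives them for every $\theta$.

Let $h_s$ be the average of $H_{k+1}(A_{\mathcal N}\mid Z_k)$ over sets $\mathcal N$ of size $s$. By submodularity, $h_s$ is concave in $s$. Hence $h_T\ge\frac{N-T}{N-1}h_1+\frac{T-1}{N-1}h_N$, which rearranges to

$$h_T-rh_N\ge\frac{N-T}{N(N-1)}\,(Nh_1-h_N).$$

The left side is a slack in (12), and $T<N$. This proves (16). ∎

Next, fix the values of the queries, so that only $W_{1:K}$ and $\mathcal R_S$ are random. For $\mathcal N\subseteq[N]$, $0\le k\le K$ and $J\subseteq[m]$, define

$$e^k_{\mathcal N}(J)=I(A_{\mathcal N};\mathcal R_S\mid W_{1:k},S_J),$$

$$c^k_{\mathcal N}=\sum_{n\in\mathcal N}H(A_n\mid\mathcal R_S,W_{1:k})-H(A_{\mathcal N}\mid\mathcal R_S,W_{1:k}).$$

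These depend on the queries only through $Q_{\mathcal N}$. The first measures how much the answers reveal about the shared symbols outside $J$. The second is nonnegative and nondecreasing in $\mathcal N$, and it vanishes for $k=K$.

**Lemma 4 (Properties of $e$).** *The quantity $e^k_{\mathcal N}(J)$ is nondecreasing in $k$ and $\mathcal N$, and nonincreasing in $J$. Moreover,*

$$e^k_{\mathcal N}(J\cap J')\le e^k_{\mathcal N}(J)+e^k_{\mathcal N}(J'),\tag{17}$$

$$e^k_{\mathcal N}(J)\le\sum_{n\in\mathcal N}e^k_n(J)+c^k_{\mathcal N}.\tag{18}$$

**Proof:** Since the messages are independent of $\mathcal R_S$,

$$e^k_{\mathcal N}(J)=I(A_{\mathcal N},W_{1:k};\mathcal R_S\mid S_J)=H(A_{\mathcal N}\mid W_{1:k},S_J)-H(A_{\mathcal N}\mid W_{1:k},\mathcal R_S).\tag{19}$$

These two forms give the monotonicity claims, and subadditivity of entropy gives (18). The function $H(A_{\mathcal N}\mid W_{1:k},S_J)=H(A_{\mathcal N},S_J\mid W_{1:k})-|J|$ is submodular in $J$. So $e^k_{\mathcal N}$ is submodular and nonnegative, which gives (17). ∎

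**Lemma 5 (Minimal supports).** *After passing to a subsequence, there are random sets $\emptyset=J_n^0\subseteq J_n^1\subseteq\dots\subseteq J_n^K\subseteq[m]$, for $n\in[N]$, with the following properties.*

1. *The sets of database $n$ are generated from $Q_n$ and independent coins, by a rule that does not depend on $\theta$.*
2. *For $k\ge1$, $\mathbb E\,e_n^k(J_n^k)=o(L)$.*
3. *Fix any $\theta$, and let $J$ be a set determined by $\mathcal F$ and the coins. If $\mathbb E_\theta\,e_n^k(J)=o(L)$, then $\mathbb E_\theta|J_n^k\setminus J|=o(L)$.*

**Proof:** Fix $n$ and $k\ge1$, and recall that the law of $Q_n$ does not depend on $\theta$. Consider all subsequences, together with all randomized rules $Q_n\mapsto J$ for which $\mathbb E\,e_n^k(J)=o(L)$ along the subsequence. Let $\sigma$ be the infimum of $\liminf\mathbb E|J|/L$ over these choices. It is finite, because $J=[m]$ is allowed.

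For each $j\ge1$, there are arbitrarily late schemes having a rule with $\mathbb E\,e_n^k(J)\le L/j$ and $\mathbb E|J|\le(\sigma+1/j)L$. Choosing one for each $j$ gives a subsequence and sets $J_n^k$ with property 2 and $\mathbb E|J_n^k|=\sigma L+o(L)$.

Let $J$ be as in property 3. By (17), $\mathbb E_\theta\,e_n^k(J\cap J_n^k)=o(L)$. The conditional law of $J\cap J_n^k$ given $Q_n$ is therefore one of the rules considered above. Hence $\mathbb E_\theta|J\cap J_n^k|\ge\sigma L-o(L)$, which proves property 3. This argument remains valid along any further subsequence, so we may treat the $NK$ pairs $(n,k)$ in turn.

It remains to make the sets nested. For $j<k$ we have $e_n^j\le e_n^k$, so property 3 gives $\mathbb E|J_n^j\setminus J_n^k|=o(L)$. Replacing $J_n^k$ by $\bigcup_{j\le k}J_n^j$ therefore preserves all three properties. ∎

Write $J_{\mathcal N}^k=\bigcup_{n\in\mathcal N}J_n^k$ and $J^k=J^k_{[N]}$. By property 1 and (3), *the joint law of the sets of any $T$ databases does not depend on $\theta$.*

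**Lemma 6 (Structure of the supports).** *For $1\le\theta\le k\le K$ and $\mathcal T\in\mathcal P$,*

$$\mathbb E_k|J^k\setminus(J^{k-1}\cup\mathcal I)|=o(L),\tag{20}$$

$$\mathbb E_\theta|J^k\setminus(J^k_{\mathcal T}\cup\mathcal I)|=o(L),\tag{21}$$

$$\mathbb E_\theta|J^K\setminus\mathcal I|\ge\Delta L-o(L).\tag{22}$$

**Proof:** Information quantities without a subscript are evaluated with $\mathcal F$ and the coins fixed.

*Proof of (20).* We have $\mathbb E_k\,e^{k-1}_{[N]}(J^{k-1})=o(L)$. For $k=1$ this is (14). For $k\ge2$ it follows from (18), (16) and property 2. Put $J=J^{k-1}\cup\mathcal I$. When $W_k$ is desired, it is a function of $(A,S_J)$. So (19) gives $e^k_{[N]}(J)=e^{k-1}_{[N]}(J)$. Thus $\mathbb E_k\,e_n^k(J)=o(L)$ for every $n$, and property 3 gives (20).

*Proof of (21).* Put $J=J^k_{\mathcal T}\cup\mathcal I$. For $k<K$, user privacy and (16) give

$$\mathbb E_\theta\,c^k_{\mathcal T}=\mathbb E_{k+1}c^k_{\mathcal T}\le\mathbb E_{k+1}c^k_{[N]}=o(L).$$

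Also $c^K_{\mathcal T}=0$. Hence (18) gives $\mathbb E_\theta\,e^k_{\mathcal T}(J)=o(L)$. Since $\theta\le k$ and $\mathcal I\subseteq J$,

$$\begin{aligned}e^k_{[N]}(J)-e^k_{\mathcal T}(J)&\le H(A\mid A_{\mathcal T},W_\theta,S_{\mathcal I})\\&\le H(A\mid A_{\mathcal T},W_\theta,\mathcal R_S)+I(A,W_\theta;\mathcal R_S\mid S_{\mathcal I}).\end{aligned}$$

By reliability, the last term equals $I(A;\mathcal R_S\mid S_{\mathcal I})$, which is at most $I(A;\mathcal R_S)$. So (14) and (15) give $\mathbb E_\theta\,e^k_{[N]}(J)=o(L)$. Property 3, applied to every $n$, gives (21).

*Proof of (22).* We have

$$H(A\mid W_{1:K},S_{\mathcal I})\le|J^K\setminus\mathcal I|+H(A\mid W_{1:K},S_{J^K\cup\mathcal I})\le|J^K\setminus\mathcal I|+\sum_ne^K_n(J^K_n).$$

The left side has mean at least $\Delta L$, by Lemma 1 and the first equality in (13), with the messages reordered. Property 2 completes the proof. ∎

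**Lemma 7 (Inclusion-exclusion bound on $\rho_U$).**

$$\rho_U\ge\frac{\Delta}{\beta+\dots+\beta^{K-1}}>r^K .$$

**Proof:** Put $t_k=\mathbb E_{k+1}|J^k|$ for $0\le k<K$, so that $t_0=0$. The expected Venn cell sizes of $(J_1^k,\dots,J_N^k)$ under $\theta=k$ and under $\theta=k+1$ satisfy (9). The definition of $\beta$ and (20) therefore give

$$t_k\le\beta\,\mathbb E_k|J^k|\le\beta\,(t_{k-1}+u)+o(L).$$

Hence $t_{K-1}\le(\beta+\dots+\beta^{K-1})u+o(L)$. By (20) and (22) with $\theta=k=K$, we have $t_{K-1}\ge\Delta L-o(L)$. This proves the first inequality.

Since $\sum_{j=1}^{K-1}r^{-j}=\Delta/r^K$, it remains to show that $\beta<1/r$. For families satisfying (9) and a uniformly random $\mathcal T\in\mathcal P$,

$$r\Big|\bigcup_nV_n\Big|\le\mathbb E\Big|\bigcup_{n\in\mathcal T}V_n\Big|=\mathbb E\Big|\bigcup_{n\in\mathcal T}U_n\Big|\le\Big|\bigcup_nU_n\Big| .$$

Because $T<N$, equality on the left forces the $V_n$ to be pairwise disjoint. Because $T\ge2$, the $U_n$ are then pairwise disjoint as well. In that case the inequality on the right is strict. ∎

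The bound in Lemma 7 decays exponentially in $K$. The next lemma uses (21) to obtain the order $1/K$.

**Lemma 8 (Bound of order $1/K$ on $\rho_U$).**

$$\Big(K-1+\frac{N-1}{T-1}\Big)\rho_U\ge\kappa\Delta .$$

**Proof:** For $i\in[m]$, let $X_k(i)=\{n:i\in J_n^k\}$ and $x_k(i)=|X_k(i)|$. These sets grow with $k$. Put

$$z=N-T+1,\qquad\alpha=\frac1{N\binom{N-2}{T-2}},\qquad f(x)=\frac{\binom{N-x}T}{\binom NT},\qquad w(x)=\alpha x\binom{N-x-1}{T-2},$$

with $w(N)=0$. Note that $f(x)=0$ for $x\ge z$, and $w(x)=0$ for $x=0$ and for $x>z$. For $0\le x\le y\le N$, define

$$\psi(x,y)=f(x)-f(y)-(y-x)\,w(x),\qquad\Psi_k=\sum_{i=1}^m\psi\big(x_{k-1}(i),x_k(i)\big).$$

*The mean of $\Psi_k$ does not depend on $\theta$.* Fix $i$, and let $x=x_{k-1}$ and $y=x_k$. The difference $f(x)-f(y)$ is the fraction of $T$-sets that miss $X_{k-1}$ and meet $X_k$. The number $(y-x)w(x)/\alpha$ counts the choices of $n\in X_{k-1}$, $n'\in X_k\setminus X_{k-1}$ and $T-2$ further databases outside $X_{k-1}$. Thus $\Psi_k$ is a linear combination of indicators that each involve the sets of only $T$ databases.

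*Upper bound, using $\theta=k$.* We always have $\psi\le1$, and $\psi(0,0)=0$. We claim that $\psi(x,y)\le0$ when $x\ge1$ and $y\ge z$. This is clear for $x\ge z$. For $1\le x<z$, it follows from

$$f(x)=\alpha\,\frac{N-x}{N-1}\,(z-x)\binom{N-x-1}{T-2}\le(y-x)\,w(x).$$

A set of databases that meets every $T$-set has size at least $z$. So by (20) and (21), apart from $o(L)$ indices in expectation, each $i\notin\mathcal I$ has either $x_k=0$, or both $x_{k-1}\ge1$ and $x_k\ge z$. Hence

$$\mathbb E\,\Psi_k\le u+o(L).\tag{23}$$

*Lower bound, using $\theta=1$.* Put $\Phi(i)=\sum_{k=2}^K\psi(x_{k-1}(i),x_k(i))$. For $x<N$,

$$w(x)\le\alpha\sum_{j=1}^x\binom{N-j-1}{T-2}\le\alpha\binom{N-1}{T-1}=\frac{N-1}{N(T-1)} .$$

The increments $x_k-x_{k-1}$ sum to at most $N$, and $f$ is nonincreasing. So every index satisfies $\Phi(i)\ge-\frac{N-1}{T-1}$.

By (20) and (21), apart from $o(L)$ indices in expectation, each $i\notin\mathcal I$ has $x_1=0$ and $x_k\in\{0\}\cup[z,N]$ for all $k$. Consider such an $i$. If $i\notin J^K$, then $\Phi(i)=0$. If $i\in J^K$, the terms in $f$ telescope to $1$. A term in $w$ is nonzero only at a step that leaves the value $z$. There is at most one such step, and its increment is at most $T-1$. Therefore

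$$\Phi(i)\ge1-\frac{(T-1)(N-T+1)}{N\binom{N-2}{T-2}}\ge\kappa .$$

For $T=2$ the last inequality is an equality. For $T\ge3$, put $a=T-2\ge1$ and $b=N-T\ge1$. The inequality then follows from $(a+1)(b+1)\le2(ab+1)\le2\binom{a+b}a$.

Summing over $i$ and using (22), we obtain

$$\sum_{k=2}^K\mathbb E\,\Psi_k\ge\kappa\Delta L-\frac{N-1}{T-1}\,u-o(L).$$

Together with (23), this proves the lemma. ∎

## VI. Achievability Proof

If $r=1$, the single-database scheme of [5] achieves the corner $(K,K,1)$, and the padding in Step 3 below gives the whole region.

If $r<1$, we allocate the download as in [8]. Take a rational optimal $y$ in (1) and a common denominator $T'$ of its entries. Database $n$ simulates $T'y_n$ virtual databases. There are $T'/r$ virtual databases in all, and each colluding set controls at most $T'$ of them. So it suffices to treat $T$-collusion with $T<N$.

As in [5], we add masks to a PIR scheme. The vector of all answers has the form

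$$A=\sum_{k=1}^KM_kP_kW_k+G\,\mathcal R_S\in\mathbb F_q^D,\tag{24}$$

where the $P_k$ are independent, uniformly random invertible $L\times L$ matrices. The query to a database consists of its rows of $M_1P_1,\dots,M_KP_K$ and $G$.

Suppose that the user knows a subspace $\mathcal C\subseteq\mathbb F_q^D$ with these properties:

- **(C1)** $M_\theta$ has rank $L$, and $\mathbb F_q^D=\mathcal C\oplus\operatorname{col}(M_\theta)$.
- **(C2)** $\operatorname{col}(M_k)\subseteq\mathcal C$ for $k\ne\theta$.
- **(C3)** Given $(\mathcal F,\mathcal R_U)$, the mask $G\mathcal R_S$ is uniform on a coset of $\mathcal C$.

Then the user decodes $W_\theta$ by reducing $A$ modulo $\mathcal C$. Also, given $(\mathcal F,\mathcal R_U,W_{1:K})$, the vector $A$ is uniform on a coset that does not depend on the undesired messages. So (C1)–(C3) imply (2) and (4).

**1) The PIR layer.** We use the scheme of Sun and Jafar [6] in the following form. For each nonempty $B\subseteq[K]$, every database returns

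$$\ell_B=(K-1)!\;T^{K-|B|}(N-T)^{|B|-1}$$

symbols. We call these $N\ell_B$ positions *block $B$*. Put $L=(K-1)!\,N^K$. By the binomial theorem, the blocks containing a given $k$ have $L$ positions in total, and $D=d_{\rm PIR}L$. Take a field with at least $D$ elements.

For each nonempty $B$ with $\theta\notin B$, let $\mathcal C_B$ be an MDS code of dimension $N\ell_B$ on the positions of blocks $B$ and $B\cup\{\theta\}$, extended by zeros elsewhere. Block $B$ is an information set of $\mathcal C_B$. So are the positions that any $T$ databases hold in these two blocks, because $T(\ell_B+\ell_{B\cup\{\theta\}})=N\ell_B$.

Put $\mathcal C=\bigoplus_B\mathcal C_B$, which has dimension $D-L=\Delta L$. Let $M_\theta$ be the identity on the blocks containing $\theta$ and zero elsewhere. For $k\ne\theta$, let $M_k$ be a $D\times L$ matrix with column space $\bigoplus_{B\ni k}\mathcal C_B$. Such a matrix exists because this space has dimension $rL$. Then (C1) and (C2) hold, and so does the following.

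- **(C4)** For every $k$, the rows of $M_k$ held by any $T$ databases in the blocks containing $k$ are linearly independent. All rows of $M_k$ in other blocks are zero.

By (C4), the nonzero rows of $M_kP_k$ seen by $T$ databases form a uniformly random matrix of full row rank, independently for each $k$. Their law does not depend on $\theta$.

**2) The general model at the PIR cost.** Let $\mathcal C_\emptyset$ be an MDS code on block $\{\theta\}$ of dimension $u=T\ell_{\{\theta\}}=r^KL$. Put $m=u+\Delta L=rD$. Let $G_0$ be a $D\times m$ matrix whose first $u$ columns span $\mathcal C_\emptyset$ and whose other columns span $\mathcal C$.

Let $\mathcal R_S$ be uniform on $\mathbb F_q^m$, and let $\mathcal F$ include an independent, uniformly random invertible $m\times m$ matrix $P_0$. The user holds the first $u$ entries of $P_0\mathcal R_S$. Set $G=G_0P_0$. The other entries of $P_0\mathcal R_S$ are uniform and independent of $(\mathcal F,\mathcal R_U)$, so (C3) holds.

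The positions of any $T$ databases form an information set of $\mathcal C_\emptyset\oplus\mathcal C$. Their rows of $G_0$ thus form an invertible matrix, and their rows of $G$ form a uniformly random invertible matrix, whatever $\theta$ is. This proves (3). The scheme achieves $(d_{\rm PIR},\,\Delta+r^K,\,r^K)$.

**3) The rest of the general region.** The colluding SPIR scheme of [7] achieves $(\frac1{1-r},\frac r{1-r},0)$ over every sufficiently large field. By time-sharing with Step 2, the capacity region contains

$$(h,\ h-1+\rho,\ \rho),\qquad h=\frac{1-\rho}{1-r},\qquad0\le\rho\le r^K .$$

Given a triple satisfying (5)–(8), take $\rho=\min\{\rho_U,r^K\}$. Then $h=\max\{d_{\rm PIR},\frac{1-\rho_U}{1-r}\}$, and (5)–(8) say exactly that $d\ge h$ and $\rho_S-\rho_U\ge h-1$. We reach the triple by padding with unused shared symbols known to the user, unused shared symbols unknown to the user, and dummy downloads. This proves Theorem 1.

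**4) The subset model for any $K$.** Put $u=\Delta L/(K-1)$ and $m=Ku$, and split $[m]$ into $K$ groups of size $u$. The user draws a uniformly random permutation among those that map $\mathcal I$ onto group $\theta$, and sends it to all databases. Since $\mathcal I$ is uniform, this permutation is uniform whatever $\theta$ is. After applying it, we have $\mathcal R_S=(S^{(1)},\dots,S^{(K)})$, and the user holds $S^{(\theta)}$. This is the alignment used in precomputed oblivious transfer [14] and in [5].

Carry out Step 1 over a field $\mathbb F_{q_0}$, but let the messages and shared symbols lie in an extension field $\mathbb F_q$. For public $L\times u$ matrices $\Lambda_k$ over $\mathbb F_q$, the answers are

$$A=\sum_kM_kP_k\big(W_k+\Lambda_kS^{(k)}\big).$$

The queries consist of the permutation and the queries of Step 1, so (3) holds. Condition (C3) holds if the $\Delta L$ columns of the matrices $M_kP_k\Lambda_k$, $k\ne\theta$, form a basis of $\mathcal C$.

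Fix $\theta$ and $P_{1:K}$. The basis condition says that a certain determinant, viewed as a polynomial in the entries of the $\Lambda_k$, does not vanish. To see that this polynomial is nonzero, divide a basis of each $\mathcal C_B$ equally among the members of $B$. This is possible because $|B|$ divides $(K-1)!$. By symmetry, each $k\ne\theta$ receives exactly $u$ vectors. They lie in $\operatorname{col}(M_kP_k)$, so they are the columns of $M_kP_k\Lambda_k$ for some $\Lambda_k$.

The $P_k$ have entries in $\mathbb F_{q_0}$, so there are finitely many such polynomials, and they do not depend on $q$. In a large enough extension, one choice of the $\Lambda_k$ makes all of them nonzero. The scheme achieves

$$\Big(d_{\rm PIR},\ \frac{K\Delta}{K-1},\ \frac{\Delta}{K-1}\Big).$$

This completes the proof of Theorem 2.

**5) The subset model for $K=2$.** We use set families that look alike to any $T$ parties, an idea that also underlies visual cryptography [15]. Take families $(U_n)$ and $(V_n)$ on disjoint ground sets that satisfy (9) and attain $\beta$. Put $u=|\bigcup_nU_n|$ and $v=|\bigcup_nV_n|=\beta u$.

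By taking disjoint copies under all permutations of $[N]$, we may assume that the size of each Venn cell depends only on how many sets contain it. By taking further copies, we may assume that $NT$ divides $v$. A random set of $s$ databases covers each element with probability at least $s/N$. So symmetry gives

$$\Big|\bigcup_{n\in\mathcal N}V_n\Big|\ge|\mathcal N|\,\frac vN\qquad\text{for all }\mathcal N\subseteq[N].\tag{25}$$

Set $m=u+v$ and $L=v/r$. Each database returns $v/N$ symbols in each of the blocks $\{1\}$ and $\{2\}$, and $v/T-v/N$ symbols in block $\{1,2\}$. Thus $D=L+v$.

The user identifies the union of the two ground sets with $[m]$ by a uniformly random bijection that maps $\bigcup_nU_n$ onto $\mathcal I$. Averaged over $\mathcal I$, this bijection is uniform. Let $\bar\theta$ be the undesired index, and put $Y_n^\theta=U_n$ and $Y_n^{\bar\theta}=V_n$.

Fix a public $D\times m$ matrix $\Gamma$. Obtain $G$ from $\Gamma$ as follows: in the rows of database $n$ in block $\{k\}$, set all entries outside the columns $Y_n^k$ to zero. Let $G'$ consist of the $v$ columns of $G$ outside $\mathcal I$. It vanishes on block $\{\theta\}$. We choose $\Gamma$ so that, for both values of $\theta$ and every bijection, the following $v\times v$ submatrices of $G'$ are invertible:

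- **(i)** the rows in block $\{\bar\theta\}$;
- **(ii)** for each $\mathcal T\in\mathcal P$, the rows held by $\mathcal T$ in blocks $\{\bar\theta\}$ and $\{1,2\}$.

Such a choice exists. By (25) and Hall's theorem, the entries of (i) that are not forced to zero contain a perfect matching of rows to columns. Its restriction to $\mathcal T$ extends to a perfect matching for (ii), since block $\{1,2\}$ has no forced zeros. So the finitely many determinants are nonzero polynomials in the entries of $\Gamma$. Over a large enough field, some $\Gamma$ makes all of them nonzero.

Put $\mathcal C=\operatorname{col}(G')$. Let $M_{\bar\theta}$ be $G'$ followed by $L-v$ zero columns. Let $M_\theta$ be the identity on blocks $\{\theta\}$ and $\{1,2\}$, and zero elsewhere. Then (C2) and (C3) hold by construction, (i) gives (C1), and (ii) gives (C4).

It remains to check user privacy. The rows of $G$ held by $\mathcal T$ are determined by the sets $(Y_n^1,Y_n^2)_{n\in\mathcal T}$. Every $Y_n^1$ is disjoint from every $Y_{n'}^2$. By (9) and inclusion-exclusion, the Venn cell sizes of these $2T$ sets therefore do not depend on $\theta$. Since the bijection is uniform, the joint law of the sets does not depend on $\theta$ either. By (C4), the rows of $M_1P_1$ and $M_2P_2$ held by $\mathcal T$ have the same conditional law for every bijection and both values of $\theta$. This proves (3).

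The scheme achieves $(1+r,\ r+r/\beta,\ r/\beta)$. To pad it, enlarge $m$ and $u$ as required. The user splits $[m]$ into a used part and an unused part, uniformly among the splits that give each part the prescribed numbers of held and unheld indices. It announces this split, which does not depend on $\theta$. Given the split, the held indices in the used part are uniform, so the scheme applies to that part. Taking the closure gives every point in Theorem 3.
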